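# Optimal Differentially Private Confidence Intervals for One Coefficient in Multiple Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private estimates and confidence intervals for one coefficient of a linear regression with $d$ covariates, a bounded regression function and an arbitrary fixed design. Motivated by the $n^{-1/2}+(\varepsilon n)^{-1}$ bound of Sarathy and Vadhan for simple linear regression, we determine the minimax error in every dimension, up to logarithms. On designs where least squares gives each record weight $O(1/n)$, it is
$$\frac1{\sqrt n}+\frac1{\varepsilon n}+\min\Big\{\frac{d^{1/4}}{\varepsilon^{1/2}n^{3/4}},\ \frac1{(\varepsilon n)^{2/3}}\Big\}.$$
The last term comes entirely from protecting the covariates. More generally, a single private interval is valid on every design, and its length is within a factor $\tilde O(\min\{d^{1/4},\varepsilon^{-1/3}\})$ of the error of the best private estimator built for that design. Both exponents are optimal.

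## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) is now a standard requirement for publishing statistics about individuals. Few statistics are published as often as a regression coefficient with its confidence interval. For simple linear regression, Alabi et al. (2022) found that a private Theil-Sen estimator works well on small datasets. Sarathy and Vadhan (2022) then analyzed it in a model where the covariates are fixed and are protected along with the responses. On a well-spread design, their error bound has order $n^{-1/2}+(\varepsilon n)^{-1}$, up to a logarithm. Protecting the responses alone already costs this much.

Sarathy and Vadhan asked about optimality, and about confidence intervals with several covariates. The multivariate case matters because a coefficient is rarely reported without controls, and with fixed effects the number of controls can be comparable to $n$. We address the two questions together.

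1. We find the minimax error for one coefficient in every dimension. The one-dimensional bound does not extend. A new term appears, grows like $d^{1/4}$, and stops growing at $(\varepsilon n)^{-2/3}$.
2. We give an $\varepsilon$-DP confidence interval that attains this rate and has finite-sample coverage on every design.
3. We determine how much is lost, in the worst case, against an algorithm that is told the design in advance.

These results concern statistical limits and are tight up to logarithmic factors. Our algorithms can take time exponential in $d$ or in $1/\varepsilon$. Unlike Theil-Sen, they use a known bound on the regression function.

### 1.1 Multiple linear regression

We observe records $(x_i,y_i)$ with $y_i=\langle x_i,\beta\rangle+e_i$ for $i\in[n]$. The matrix $X$ has rows $x_i$. We are given a public compact convex set $\Theta=-\Theta\subset\mathbb R^d$ with nonempty interior. The target is $\langle c,\beta\rangle$, where $c$ is public and scaled so that $\max_{\theta\in\Theta}\langle c,\theta\rangle=1$.

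**Assumption 1.1.1.** $\beta\in\Theta$, and $x_1,\dots,x_n$ are fixed points of $\mathcal X=\{x:|\langle x,\theta\rangle|\le1\text{ for all }\theta\in\Theta\}$.

**Assumption 1.1.2.** The errors are independent. Each is either symmetric about zero or *light-tailed*, meaning that it has mean zero and $\Pr[|e_i|>u]\le2e^{-u^2/2}$ for all $u>0$.

The errors need not share a distribution, and symmetric errors need not have any moments. Standard Gaussian errors are light-tailed. So are the errors of any responses in $[-1,1]$ with mean $\langle x_i,\beta\rangle$. We assume nothing about the rank, conditioning or leverage of $X$.

Our *main example* is $\Theta=[-1,1]^d$ with target $\beta_1$. In this case $\mathcal X$ is the unit $\ell_1$ ball.

A linear estimator $\langle w,y\rangle$ has worst-case bias
$$b_X(w)=\max_{\theta\in\Theta}\big|\langle c,\theta\rangle-\langle w,X\theta\rangle\big|$$
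and sampling error of order $\|w\|_2$. The cost of releasing it depends on what is protected.

- **Public design.** The weights $w$ are public, and Laplace noise of order $\|w\|_\infty/\varepsilon$ hides each clipped response. This gives the benchmark
$$\omega(X)=\min_{w\in\mathbb R^n}\Big\{b_X(w)+\|w\|_2+\frac{\|w\|_\infty}{\varepsilon}\Big\}.$$
- **Private design.** Good weights depend on $X$. Changing one record can change all $n$ weights, and each weight multiplies an error term. Hiding this effect is the subject of the paper.

### 1.2 Overview of results

In the main example, call $X$ *balanced* if $X^\top w=c$ has a solution and the minimum-norm solution satisfies $\|w\|_\infty\le36/n$. That solution is the vector of ordinary least squares (OLS) weights for $\beta_1$. The constant 36 is chosen for convenience. Balanced designs generalize the special case of Sarathy and Vadhan, in which one covariate is evenly split between two well-separated values. Put
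$$\Gamma=\min\Big\{\frac{d^{1/4}}{\varepsilon^{1/2}n^{3/4}},\ \frac1{(\varepsilon n)^{2/3}}\Big\},\qquad \Psi=\frac1{\sqrt n}+\frac1{\varepsilon n}+\Gamma .$$

**Theorem 1.2.1 (Main result for balanced designs).** *Let $1/n\le\varepsilon\le1$ and $0<\alpha\le1/6$.*

1. *There is an $\varepsilon$-DP interval that covers $\beta_1$ with probability at least $1-\alpha$ on every design. On balanced designs with light-tailed errors, its length is $O(\Psi\ln^5(n/\alpha))$ with probability at least $1-\alpha$.*
2. *Let the errors be standard Gaussian and let $\delta\le\varepsilon$. Every $(\varepsilon,\delta)$-DP estimator has error $\Omega(\Psi)$ with probability greater than $1/3$, for some balanced design and some $\beta\in\Theta$.*

| What is protected | Minimax error | The rate $n^{-1/2}$ is attainable iff |
|---|---|---|
| Nothing | $n^{-1/2}$ | always |
| Responses | $n^{-1/2}+(\varepsilon n)^{-1}$ | $\varepsilon\gtrsim n^{-1/2}$ |
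| Whole records | $n^{-1/2}+(\varepsilon n)^{-1}+\Gamma$ | $\varepsilon\gtrsim\min\{\sqrt{d/n},\,n^{-1/4}\}$ |

*Table 1: Error for one coefficient on balanced designs, up to logarithmic factors.*

Table 1 shows that private covariates have a polynomial cost, and that this cost stays bounded however many controls are added. The rate $(\varepsilon n)^{-2/3}$ is already unavoidable for a binary treatment with two-way fixed effects (Theorem 5.0.1).

The upper bound is a case of a guarantee for every $\Theta$, $c$ and $X$ (Theorem 6.0.1). It follows that the best possible ratio to $\omega(X)$ is $\tilde\Theta(\min\{d^{1/4},\varepsilon^{-1/3}\})$ (Corollary 6.0.2). In particular, no private estimator of one coefficient is instance-optimal across designs.

### 1.3 Related work

Median-based private regression begins with Dwork and Lei (2009). Knop and Steinke (2022) and Amin et al. (2023) give multivariate versions that fit a model on each of many disjoint blocks. Other methods need a well-conditioned design (Sheffet, 2017), small leverages (Brown et al., 2024) or Gaussian covariates (Anderson et al., 2025) for their sharpest guarantees.

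The closest result for general covariates is due to Chen et al. (2025). For i.i.d. covariates from any distribution on a Euclidean ball, they characterize the private risk under any quadratic loss, up to factors polynomial in $d$. For a scalar target and a fixed design, we identify the necessary dimension factor and show that it saturates.

Without privacy, Donoho (1994) showed that affine estimators are nearly minimax for linear functionals over convex sets. Armstrong and Kolesár (2018) develop the associated intervals. Rohde and Steinberger (2020) give an analogue for local privacy. Our benchmark $\omega(X)$ combines Donoho's duality with a split into statistical and total variation parts, as in the private tests of Canonne et al. (2019).

Protecting only labels is known to make some learning problems easier (Chaudhuri and Hsu, 2011; Beimel et al., 2013). Those separations concern learning a whole predictor, whereas ours holds for deciding the sign of one coefficient. We prove it by the coupling method of Acharya et al. (2018). The exponents in the first branch of $\Gamma$ also occur in their rate for identity testing.

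*Recent work on single parameters.* Asi et al. (2025) release one coordinate after privately certifying that it is stable. Brown et al. (2026) estimate one coordinate under random designs by privately comparing optimal losses. Our first estimator also works with values of objectives in place of their optimizers. The aggregation step of our second estimator is the shifted inverse mechanism of Fang et al. (2022), in the form used for black-box statistics by Linder et al. (2025) and Steinke and Steinke (2025).

## 2 Preliminaries

A dataset is a tuple in $(\mathcal X\times\mathbb R)^n$. We write $\mathrm{dist}$ for the number of records in which two datasets differ.

**Definition 2.0.1 (Dwork et al., 2006).** An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all events $E$ and all datasets with $\mathrm{dist}(D,D')=1$. It is *$\varepsilon$-DP* if $\delta=0$. It is *label-DP* if the inequality is required only for datasets with the same design.

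We use the Laplace mechanism, the exponential mechanism (McSherry and Talwar, 2007) and basic composition. Throughout, $n\ge2$, $\varepsilon\le1$, $\alpha\le1/6$ and $L=\ln(n/\alpha)$. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides absolute constants, and a tilde also hides powers of $L$. The map $\mathrm{clip}_a$ projects each coordinate onto $[-a,a]$.

**Proposition 2.0.2 (Known design).** *Fix $X$ and let the errors be standard Gaussian. Some $\varepsilon$-DP estimator, built for $X$, has error $O(\omega(X)\sqrt{\ln n})$ with probability at least $2/3$ for every $\beta\in\Theta$. Every $(\varepsilon,\delta)$-label-DP estimator with $\delta\le\varepsilon$ has error at least $\omega(X)/10$ with probability greater than $1/3$ for some $\beta\in\Theta$.*

Both of our estimators start from a penalized version of this benchmark.

**Definition 2.0.3 (Penalized weights).** For $\lambda,t>0$, let
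$$P(w)=b_X(w)+\frac{\|w\|_2^2}{t},\qquad V=V_{\lambda,t}(X)=\min_{\|w\|_\infty\le\lambda}P(w).$$
For $S\subseteq[n]$, let $w_S$ be the unique minimizer under the additional constraint that $w$ vanishes on $S$. For $\theta\in\Theta$, let $w(\theta)=\mathrm{clip}_\lambda(tX\theta/2)$.

## 3 The `DPReflect` and `DPDelete` Algorithms

Let $\Lambda$ be the set of pairs $(\lambda,t)$ of powers of two with $1/(2n^2)\le\lambda\le t\le1$. Set
$$p=\frac{\alpha}{5|\Lambda|},\qquad \tau=3+\sqrt{2\ln(2n/p)},\qquad \bar y=\mathrm{clip}_\tau(y),\qquad N=\#\{i:|y_i|>\tau-2\}.$$
Then $|\Lambda|=O(L^2)$, $\ln(1/p)=O(L)$ and $5\le\tau=O(\sqrt L)$. For $(\lambda,t)\in\Lambda$, write
$$\rho=\lambda/\varepsilon,\qquad A=(d\,t\rho^2)^{1/3},\qquad B=(t\rho/\varepsilon)^{1/2}.$$
Section 6 shows how to choose $(\lambda,t)$ privately.

The first estimator evaluates a soft maximum over weight vectors twice, once on the responses and once on their negatives.

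> **Algorithm 1: `DPReflect`**
>
> **Hyperparams:** $(\lambda,t)\in\Lambda$
>
> 1. Set $s=4+A/\rho$ and $\kappa=s/(t\tau^2)$.
> 2. Fix a data-independent set $\mathcal N\subset\Theta$ with $\Theta\subseteq\mathcal N+(\lambda/n)\Theta$ and $|\mathcal N|\le(3n/\lambda)^d$. One exists by the usual volume argument.
> 3. Define $F(z)=\kappa^{-1}\ln\sum_{\theta\in\mathcal N}\exp\big(\kappa[\langle w(\theta),z\rangle-sP(w(\theta))]\big)$.
> 4. Return $\frac12\big(F(\bar y)-F(-\bar y)\big)+\mathrm{Lap}\big(2\rho(2\tau+3s)\big)$.

The second estimator, like Theil-Sen, computes estimates on overlapping subsets and privately selects a central value. Its subsets contain all but a few records.

> **Algorithm 2: `DPDelete`**
>
> **Hyperparams:** $(\lambda,t)\in\Lambda$
>
> 1. Set $\mathcal G=\lambda\mathbb Z\cap[-1,1]$ and $K=\lceil8\varepsilon^{-1}\ln(|\mathcal G|/p)\rceil$. Call $S\subseteq[n]$ *small* if $|S|\le K$.
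> 2. For each small $S$, let $f(S)$ be the point of $\mathcal G$ nearest to $\langle w_S,\bar y\rangle$, with ties broken downward.
> 3. Let $U(z)$ be the least size of a small set $S$ such that $f(S')\le z$ for every small $S'\supseteq S$. If there is no such set, let $U(z)=K+1$.
> 4. Put $\mathrm{loss}(z)=\max\{U(z),\,K+1-U(z-\lambda)\}$. Return $z\in\mathcal G$ with probability proportional to $\exp(-\varepsilon\,\mathrm{loss}(z)/4)$.

**Lemma 3.0.1.** *Algorithms 1 and 2 are each $\varepsilon/2$-DP.*

Algorithm 1 sums $n^{O(d)}$ terms. Algorithm 2 solves $n^{O(L/\varepsilon)}$ convex programs.

## 4 Convergence Bound

**Theorem 4.0.1.** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1.1.1 and 1.1.2 hold, and fix $(\lambda,t)\in\Lambda$. Let $\tilde\beta_{\lambda,t}$ be the output of `DPReflect` if $A\le B$, and of `DPDelete` otherwise. With probability at least $1-3p$,*
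$$|\tilde\beta_{\lambda,t}-\langle c,\beta\rangle|\le C_0L^2\big(V+\lambda N+t+\rho+\min\{A,B\}\big).$$

### 4.1 Overview of analysis

**`DPReflect`.** One record can move the best weights far, but it moves $F$ by only about $s\lambda$. The difficulty is that the soft maximum fits the noise, which inflates $F$ by up to about $dt/s$. This inflation is nearly the same for $\bar y$ and $-\bar y$, so the difference removes it. What remains is the bias of the overfitted weights. Since bias is penalized at rate $s$, it is at most about $V+dt/s^2$. Balancing $dt/s^2$ against the privacy noise $s\rho$ gives $A$.

For symmetric errors, the two inflations have the same distribution. For other errors, a third-order expansion shows that their means are close whenever $A\le B$.

**`DPDelete`.** Deleting $K$ records raises the optimal value of $P$ by at most $K\lambda$. By strong convexity, every $w_S$ lies within $\sqrt{tK\lambda}$ of $w_\emptyset$. The union bound over small sets is therefore paid only on these short differences. This gives $B$, whatever the dimension.

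## 5 Evaluating the Bound for Balanced Designs

On a balanced design, take $\lambda$ just above $36/n$. The OLS weights then give $V=O(1/(nt))$. Balancing $1/(nt)$ against $A$ gives the first branch of $\Gamma$, and balancing it against $B$ gives the second. Both branches are necessary.

**Theorem 5.0.1 (Lower bounds).** *Consider the main example with standard Gaussian errors. Let $1/n\le\varepsilon\le1$ and $\delta\le\varepsilon$, and fix any $(\varepsilon,\delta)$-DP estimator.*

1. *If $d\ge3$ and $n\ge125$, its error is at least $\Gamma/8$ with probability greater than $1/3$, for some balanced design and some $\beta\in\Theta$.*
2. *If $n\ge500$ and $d\ge2n+1$, its error is at least $(\varepsilon n)^{-2/3}/4$ with probability greater than $1/3$, for some $\beta\in\Theta$ and some balanced design of the two-way fixed effects form*
$$y_i=\tfrac13\big(\beta_1T_i+\beta_{\mathrm{worker}(i)}+\beta_{\mathrm{firm}(i)}\big)+e_i,\qquad T_i\in\{0,1\}.$$

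In both constructions, the evidence about $\beta_1$ is a sum of many weak pieces, and the covariates of a few records determine the sign with which each piece counts. Changing a small fraction of those records reverses the conclusion.

Sarathy and Vadhan emphasize matching the non-private leading constant. Above the threshold $n^{-1/4}$, the constant of OLS can be matched in every dimension.

**Corollary 5.0.2 (Leading constant).** *Fix $\alpha$ and let $n\to\infty$, with balanced designs of any dimension, standard Gaussian errors and $\varepsilon\ge n^{-1/4}\ln^4n$. Let $\sigma_{\rm OLS}$ be the OLS standard error and $\Phi$ the standard normal distribution function. Run `DPDelete` with $\lambda\in[36/n,72/n)$ and $t\in[n^{-1/2}\ln n,\,2n^{-1/2}\ln n)$. With probability at least $1-\alpha-o(1)$, its error is at most $(\Phi^{-1}(1-\alpha/2)+o(1))\,\sigma_{\rm OLS}$.*

## 6 Confidence Intervals

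The bound in Theorem 4.0.1 depends on the data only through $V+\lambda N$, which has sensitivity $2\lambda$. We can therefore release an upper estimate of the bound for every pair in $\Lambda$ and use the best pair.

> **Algorithm 3: `DPCoefCI`**
>
> 1. For each $(\lambda,t)\in\Lambda$, draw an independent $Z\sim\mathrm{Lap}(1)$ and set
> $$Q_{\lambda,t}=V+\lambda N+4|\Lambda|\rho\,\big(Z+\ln(1/p)\big),\qquad r_{\lambda,t}=C_0L^2\big(Q_{\lambda,t}+t+\rho+\min\{A,B\}\big).$$
> 2. For the pair minimizing $r_{\lambda,t}$, compute $\tilde\beta_{\lambda,t}$ as in Theorem 4.0.1.
> 3. Return $[\tilde\beta_{\lambda,t}-r_{\lambda,t},\,\tilde\beta_{\lambda,t}+r_{\lambda,t}]\cap[-1,1]$.

For $w\in\mathbb R^n$, write $\sigma_w=\|w\|_2$ and $\rho_w=\|w\|_\infty/\varepsilon$, and define
$$\mathcal E(w)=b_X(w)+\sigma_w+\rho_w+\min\Big\{d^{1/4}(\sigma_w\rho_w)^{1/2},\ \big(\sigma_w^2\rho_w/\varepsilon\big)^{1/3}\Big\}.$$

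**Theorem 6.0.1 (Validity and width of `DPCoefCI`).** *Algorithm 3 is $\varepsilon$-DP. Under Assumptions 1.1.1 and 1.1.2, its interval contains $\langle c,\beta\rangle$ with probability at least $1-\alpha$. If all errors are light-tailed, then with probability at least $1-\alpha$ it both contains $\langle c,\beta\rangle$ and has length $O(L^5\min_w\mathcal E(w))$.*

**Corollary 6.0.2 (The price of a private design).**

1. *For every $\Theta$, $c$ and $X$, the length bound in Theorem 6.0.1 is $O(L^5\min\{d^{1/4},\varepsilon^{-1/3}\})\cdot\omega(X)$.*
2. *Fix any $d$ and $\delta\le\varepsilon\le1$. Consider the main example with $n=\lceil2/\varepsilon^2\rceil$ and standard Gaussian errors. Every $(\varepsilon,\delta)$-DP estimator has error $\Omega(\min\{d^{1/4},\varepsilon^{-1/3}\})\cdot\omega(X)$ with probability greater than $1/3$, for some $X$ and $\beta$.*

## 7 Conclusion

We determined, up to logarithms, the minimax length of a private confidence interval for one regression coefficient on balanced designs. We also determined the worst-case price of keeping an arbitrary design private. It remains open whether these rates can be attained in polynomial time, and what the price is when no bound on the regression function is available.

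## Appendix A: Penalized Weights, Clipping and Privacy

**Lemma A.0.1.** *For all $\lambda,t>0$:*

1. *$w_\emptyset=w(\theta^*)$ for some $\theta^*\in\Theta$. Hence $V_{\lambda,t}=V_{\min\{\lambda,t\},t}$.*
2. *$V\le P(w_S)\le V+\lambda|S|$ and $\|w_S-w_\emptyset\|_2^2\le t\lambda|S|$.*
3. *$w_S$ and $P(w_S)$ do not depend on the records in $S$, and $V$ has sensitivity at most $\lambda$.*

*Proof.* (1) Since $\Theta=-\Theta$,
$$P(w)=\max_{\theta\in\Theta}\big\{\langle c,\theta\rangle-\langle w,X\theta\rangle+\|w\|_2^2/t\big\}.$$
The expression in braces is continuous, convex in $w$ and linear in $\theta$. Both variables range over compact convex sets, so there is a saddle point $(w_\emptyset,\theta^*)$. Minimizing coordinate by coordinate at $\theta^*$ gives $w_\emptyset=w(\theta^*)$. In particular $\|w_\emptyset\|_\infty\le t/2$, which proves the second claim.

(2) Zeroing the coordinates of $w_\emptyset$ in $S$ increases its bias by at most $\lambda|S|$ and does not increase its norm. This bounds $P(w_S)$. The function $P-\|\cdot\|_2^2/t$ is convex, and $w_\emptyset$ minimizes $P$ on the cube $[-\lambda,\lambda]^n$. Therefore $P(w_S)\ge V+\|w_S-w_\emptyset\|_2^2/t$.

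(3) A row with zero weight does not enter $P$. If two designs differ only in row $i$, then by (2) both values of $V$ lie in $[P(w_{\{i\}})-\lambda,\,P(w_{\{i\}})]$. ∎

**Lemma A.0.2.** *Under Assumptions 1.1.1 and 1.1.2, we can write $\bar y=X\beta+\xi+\zeta$. Here the $\xi_i$ are independent, have mean zero and satisfy $|\xi_i|\le\tau$, and $\|\zeta\|_1\le2N+1$. If all errors are light-tailed, then with probability at least $1-p$ we have $\max_i|e_i|\le\tau-3$ and $N=0$.*

*Proof.* Let $e_i'=\mathrm{clip}_{\tau-1}(e_i)$ and $\xi_i=e_i'-\mathbb Ee_i'$. If $e_i$ is symmetric, then $\mathbb Ee_i'=0$. If it is light-tailed, then $|\mathbb Ee_i'|\le\int_{\tau-1}^\infty2e^{-u^2/2}du\le1/n$.

If $|e_i|\le\tau-1$, then $\bar y_i=\langle x_i,\beta\rangle+e_i'$. If $e_i>\tau-1$, then record $i$ is counted in $N$, and $\bar y_i-\langle x_i,\beta\rangle-e_i'\in[0,2]$. The case $e_i<1-\tau$ is the mirror image. This bounds $\|\zeta\|_1$. The last claim follows from a union bound and $|y_i|\le1+|e_i|$. ∎

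**Proof of Lemma 3.0.1.** Suppose that record $i$ is replaced.

In Algorithm 1, for each fixed $\theta$, only coordinate $i$ of $w(\theta)$ changes. Thus $\langle w(\theta),\pm\bar y\rangle$ changes by at most $2\lambda\tau$, and $P(w(\theta))$ changes by at most $2\lambda+\lambda^2/t\le3\lambda$. So $F(\bar y)$, $F(-\bar y)$ and their half-difference each change by at most $\lambda(2\tau+3s)$. The Laplace mechanism gives $\varepsilon/2$-DP.

In Algorithm 2, suppose that $S$ attains $U(z)<K$ on one dataset. Then $S\cup\{i\}$ is feasible on the other, because $f(S')$ is unchanged whenever $i\in S'$. Since also $U\le K+1$, both $U$ and $\mathrm{loss}$ have sensitivity at most 1. The exponential mechanism gives $\varepsilon/2$-DP. ∎

## Appendix B: Convergence Bound for `DPReflect`

We use the following concentration inequality.

**Fact B.0.1 (Talagrand, 1996; see Tao, 2012, Theorem 2.1.13).** *Let $Z$ have independent coordinates in $[-\tau,\tau]$, and let $H$ be convex and $\ell$-Lipschitz in the Euclidean norm. Then $\Pr[|H(Z)-\mathbb EH(Z)|\ge u]\le Ce^{-u^2/(C\tau^2\ell^2)}$ for an absolute constant $C$.*

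The next lemma says that reflecting the noise barely changes the mean of a soft maximum. Its proof is a Lindeberg argument of the kind in Chatterjee (2005).

**Lemma B.0.2.** *Let $H(z)=\kappa^{-1}\ln\sum_j\exp(\kappa[\langle w^{j},z\rangle+a_j])$, where the sum is finite, $\|w^j\|_\infty\le\lambda$ and $\|w^j\|_2\le\ell$. Let $\xi$ have independent mean-zero coordinates in $[-\tau,\tau]$, and suppose that $\kappa\lambda\tau\le1$. Then*
$$|\mathbb EH(\xi)-\mathbb EH(-\xi)|\le e^4\tau^3\kappa^2\lambda\,\ell^2 .$$

*Proof.* Write $\mathbb E_z$ for the average over $j$ with probabilities proportional to the terms of the sum at $z$. Then $\partial_i^3H(z)=\kappa^2\,\mathbb E_z(w_i-\mathbb E_zw_i)^3$, so
$$|\partial_i^3H(z)|\le2\kappa^2\lambda\,\mathbb E_zw_i^2 .$$
Changing $z_i$ by at most $2\tau$ multiplies each probability by at most $e^{4\kappa\lambda\tau}\le e^4$.

For $q\in[0,1]$, let $Z_i$ equal $\xi_i$ with probability $q$ and $-\xi_i$ otherwise, using independent coins. Let $Z^{i\leftarrow u}$ be $Z$ with coordinate $i$ set to $u$. Then
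$$\frac{d}{dq}\mathbb EH(Z)=\sum_i\mathbb E\big[H(Z^{i\leftarrow\xi_i})-H(Z^{i\leftarrow-\xi_i})\big].$$
Expand both terms around $Z^{i\leftarrow0}$. The terms of order zero and two cancel. The first-order term has mean zero, since $\xi_i$ is centered and independent of $Z^{i\leftarrow0}$. The two remainders total at most $\frac{\tau^3}{3}\cdot2\kappa^2\lambda e^4\,\mathbb E_Zw_i^2$ in absolute value.

Finally, $\sum_i\mathbb E_Zw_i^2\le\ell^2$ for every $Z$. Integrating over $q$ proves the lemma. ∎

**Proof of Theorem 4.0.1 when $A\le B$.** We have $A/\rho\le B/\rho=\sqrt{t/\lambda}$ and $\lambda\le t$, so $s\le5\sqrt{t/\lambda}$. Together with $s\ge A/\rho$ and $\tau\ge5$, this gives
$$s^2\lambda/t\le25,\qquad \kappa\lambda\tau\le1,\qquad dt/s^2\le A.\tag{1}$$

*Step 1: the net contains good weights.* Take $\theta^*$ from Lemma A.0.1, and choose $\theta^\circ\in\mathcal N$ with $\theta^*-\theta^\circ\in(\lambda/n)\Theta$. Each coordinate of $w(\theta^\circ)-w_\emptyset$ is at most $t\lambda/(2n)$ in absolute value. Hence
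$$P(w(\theta^\circ))\le V+t\lambda/2+\lambda^2\le V+2\lambda .$$

*Step 2: only good weights contribute.* Let $J=\ln(2|\mathcal N|/p)=O(dL)$. Hoeffding's lemma gives $\mathbb Ee^{\pm\kappa\langle w,\xi\rangle}\le e^{\kappa^2\tau^2\|w\|_2^2/2}$. By Markov's inequality and a union bound, with probability at least $1-p$, every $w=w(\theta)$ with $\theta\in\mathcal N$ satisfies
$$|\langle w,\xi\rangle|\le\frac{\kappa\tau^2}{2}\|w\|_2^2+\frac J\kappa\le\frac s2P(w)+\frac J\kappa.\tag{2}$$
Assume (2). For $h=\pm1$ and $w=w(\theta)$, define
$$g_h(\theta)=h\langle w,X\beta+\xi\rangle-h\langle c,\beta\rangle-sP(w).$$
Since $|\langle w,X\beta\rangle-\langle c,\beta\rangle|\le P(w)\le sP(w)/4$,
$$-\tfrac74sP(w)-J/\kappa\ \le\ g_h(\theta)\ \le\ -\tfrac14sP(w)+J/\kappa .$$
Define the non-random quantities
$$M=7(V+2\lambda)+\frac{12J}{\kappa s},\qquad \mathcal N_0=\{\theta\in\mathcal N:P(w(\theta))\le M\}.$$
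By (1), $M=O(V+\lambda+L^2A)$.

We have $\theta^\circ\in\mathcal N_0$, and every $\theta\in\mathcal N\setminus\mathcal N_0$ satisfies $g_h(\theta)\le g_h(\theta^\circ)-J/\kappa$. Since $|\mathcal N|e^{-J}\le1$, the terms outside $\mathcal N_0$ together contribute no more than the term of $\theta^\circ$. Restricting the sum to $\mathcal N_0$ therefore changes $F(h(X\beta+\xi))$ by at most $(\ln2)/\kappa\le t\tau^2$.

Let $H$ be the function $F$ with its sum restricted to $\mathcal N_0$. Every weight vector in this sum has bias at most $M$. Also, removing $\zeta$ from the argument changes $F$ by at most $\lambda\|\zeta\|_1$. Hence, for $h=\pm1$,
$$\big|F(h\bar y)-h\langle c,\beta\rangle-H(h\xi)\big|\le M+t\tau^2+\lambda(2N+1).\tag{3}$$

*Step 3: the fit to the noise cancels.* Every weight vector in $H$ has Euclidean norm at most $\sqrt{tM}$. By Lemma B.0.2 and (1),
$$|\mathbb EH(\xi)-\mathbb EH(-\xi)|\le e^4\tau^3\kappa^2\lambda tM=\frac{e^4}{\tau}\cdot\frac{s^2\lambda}{t}\cdot M=O(M).$$
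The function $H$ is convex and $\sqrt{tM}$-Lipschitz. By Fact B.0.1, with probability at least $1-p$, both $H(\xi)$ and $H(-\xi)$ are within $O(\tau\sqrt{tML})=O(M+L^2t)$ of their means. On this event and (2), inequality (3) gives
$$\Big|\tfrac12\big(F(\bar y)-F(-\bar y)\big)-\langle c,\beta\rangle\Big|=O(M+L^2t+\lambda N).$$

*Step 4: the privacy noise.* With probability $1-p$, the Laplace noise has magnitude at most $2\rho(2\tau+3s)\ln(1/p)=O(L^2\rho+LA)$. Adding the bounds and using $\lambda\le\rho$ completes the proof. ∎

## Appendix C: Convergence Bound for `DPDelete`

**Proof of Theorem 4.0.1 when $A>B$.** We prove the bound with $B$ in place of $\min\{A,B\}$, for every $(\lambda,t)\in\Lambda$.

Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on small sets, and let $z\in\mathcal G$. If $z<f_{\min}$, then $U(z)=K+1$. If $z>f_{\max}$, then $U(z-\lambda)=0$. In both cases $\mathrm{loss}(z)=K+1$.

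On the other hand, $U(1)=0$ and $U(-1-\lambda)=K+1$. So the least $z\in\mathcal G$ with $U(z)\le(K+1)/2$ has loss at most $(K+1)/2$. The output therefore lies in $[f_{\min},f_{\max}]$, except with probability at most $|\mathcal G|e^{-\varepsilon K/8}\le p$.

There are at most $(n+1)^K$ small sets, and $K=O(L/\varepsilon)$. By Lemma A.0.1(2), Hoeffding's inequality and a union bound, with probability at least $1-p$ every small $S$ satisfies
$$|\langle w_S-w_\emptyset,\xi\rangle|\le\tau\sqrt{2t\lambda K\big(K\ln(n+1)+\ln(2/p)\big)}=O(L^2B).$$
Moreover, $b_X(w_S)\le V+\lambda K$ and $|\langle w_S,\zeta\rangle|\le\lambda(2N+1)$. Rounding to $\mathcal G$ adds at most $\lambda$ to the error, since the target lies in $[-1,1]$. So with probability at least $1-2p$, the output $\tilde\beta$ satisfies
$$|\tilde\beta-\langle c,\beta\rangle|\le|\langle w_\emptyset,\xi\rangle|+V+2\lambda N+O(L\rho+L^2B).\tag{4}$$

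Finally, $\|w_\emptyset\|_2^2\le tV$. With probability at least $1-p$, the first term of (4) is therefore at most $\tau\sqrt{2tV\ln(2/p)}=O(L(V+t))$. ∎

**Proof of Corollary 5.0.2.** The OLS weights are unbiased, so their $\ell_1$ norm is at least 1. Hence $n^{-1/2}\le\sigma_{\rm OLS}\le36n^{-1/2}$. These weights are feasible in Definition 2.0.3, so $V\le\sigma_{\rm OLS}^2/t=o(\sigma_{\rm OLS})$ and $\|w_\emptyset\|_2\le\sigma_{\rm OLS}$.

The assumption on $\varepsilon$ gives $L\rho+L^2B=o(n^{-1/2})$. With probability at least $1-p$, we have $\xi=e$ and $N=0$. Also $p\to0$. The claim follows from (4), because $\langle w_\emptyset,e\rangle$ is a centered Gaussian with standard deviation at most $\sigma_{\rm OLS}$. ∎

## Appendix D: Confidence Intervals

**Proof of Theorem 6.0.1.**

*Privacy.* By Lemma A.0.1(3), $V+\lambda N$ has sensitivity at most $2\lambda$. Each $Q_{\lambda,t}$ is therefore $\varepsilon/(2|\Lambda|)$-DP. Composing these releases with Lemma 3.0.1 gives $\varepsilon$-DP.

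*Validity.* For the analysis, imagine computing $\tilde\beta_{\lambda,t}$ for every pair in $\Lambda$. With probability at least $1-4p|\Lambda|$, every pair satisfies both the bound of Theorem 4.0.1 and
$$V+\lambda N\le Q_{\lambda,t}\le V+\lambda N+8|\Lambda|\rho\ln(1/p).$$
On this event, every candidate interval contains the target, and so the selected one does.

*Width.* With light-tailed errors, that event and $N=0$ hold together with probability at least $1-5p|\Lambda|=1-\alpha$. Every pair then has
$$r_{\lambda,t}=O(L^5)\cdot\big(V+t+\rho+\min\{A,B\}\big).\tag{5}$$
Fix $w$ and write $\mathcal E=\mathcal E(w)$. If $\mathcal E\ge1/2$, the length is at most $2\le4\mathcal E$. Otherwise, the inequality $1\le b_X(w)+\|w\|_1$ gives
$$1/(2n)\le\|w\|_\infty\le\sigma_w\le\mathcal E<1/2.$$
Choose powers of two $t\in[\sigma_w^2/\mathcal E,\,2\sigma_w^2/\mathcal E)$ and $\lambda'\in[\|w\|_\infty,\,2\|w\|_\infty)$, and let $\lambda=\min\{\lambda',t\}$. Then $(\lambda,t)\in\Lambda$. By Lemma A.0.1(1),
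$$V_{\lambda,t}=V_{\lambda',t}\le b_X(w)+\sigma_w^2/t\le2\mathcal E.$$
We also have $t\le2\mathcal E$ and $\rho\le2\rho_w\le2\mathcal E$.

By the definition of $\mathcal E$, either $d\sigma_w^2\rho_w^2\le\mathcal E^4$ or $\sigma_w^2\rho_w/\varepsilon\le\mathcal E^3$. In the first case, $A^3\le8d\sigma_w^2\rho_w^2/\mathcal E\le8\mathcal E^3$. In the second, $B^2\le4\sigma_w^2\rho_w/(\varepsilon\mathcal E)\le4\mathcal E^2$. So (5) is $O(L^5\mathcal E)$ for this pair, and the selected radius is no larger. ∎

## Appendix E: Lower Bounds

Let $\mathcal M$ be $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon$. Its output distributions on neighboring datasets are within total variation distance $1-e^{-\varepsilon}+\delta\le2\varepsilon$. By the triangle inequality and convexity, any jointly distributed datasets $D,D'$ satisfy
$$\mathrm{TV}(\mathcal M(D),\mathcal M(D'))\le2\varepsilon\,\mathbb E\,\mathrm{dist}(D,D').\tag{6}$$
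The same holds under label-DP when the two designs agree. We also use the bound $\mathrm{TV}\le\|\mu-\mu'\|_2/2$ for Gaussians with means $\mu,\mu'$ and identity covariance.

### E.1 Known design

**Proof of Proposition 2.0.2.** For the upper bound, let $w$ attain $\omega(X)$ and put $a=1+\sqrt{2\ln(20n)}$. Release
$$\langle w,\mathrm{clip}_a(y)\rangle+\mathrm{Lap}(2a\|w\|_\infty/\varepsilon).$$
With $w$ hard-wired, this algorithm never reads the covariates and is $\varepsilon$-DP. With probability at least $0.8$, nothing is clipped and the error is at most $b_X(w)+2\|w\|_2+6a\|w\|_\infty/\varepsilon$.

For the lower bound, let $\mathcal K=\{v+v':\|v\|_2\le1,\ \|v'\|_1\le1/\varepsilon\}$. The minimax theorem gives
$$\omega(X)=\min_w\max_{\theta\in\Theta,\,z\in\mathcal K}\big\{\langle c,\theta\rangle+\langle w,z-X\theta\rangle\big\}=\max\{\langle c,\theta\rangle:\theta\in\Theta,\ X\theta\in\mathcal K\}.$$
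Take a maximizer $\theta$, write $X\theta=v+v'$ accordingly, and compare $\beta=0$ with $\beta=\theta/5$.

Shifting the mean of $y$ by $v/5$ changes its law by at most $1/10$ in total variation. The further shift by $v'/5$ can be coupled, coordinate by coordinate, to change at most $1/(10\varepsilon)$ responses in expectation. By (6), the two output laws are within $1/10+2/10<1/3$.

The two targets differ by $\omega(X)/5$. So the error cannot be below $\omega(X)/10$ with probability at least $2/3$ under both. ∎

### E.2 Private design

**Lemma E.2.1.** *Suppose that for each $u\in\{\pm1\}^m$ we have a design $X_u$, and that changing one coordinate of $u$ changes at most $r$ rows. Suppose also that there are $\gamma>0$ and parameters $\beta(u,h)\in\Theta$, for $h=\pm1$, with*
$$\langle c,\beta(u,h)\rangle=h\gamma,\qquad X_u\beta(u,h)=h\sum_{j=1}^mu_j\mu_j .$$
*Here the $\mu_j\in\mathbb R^n$ have disjoint supports and $\|\mu_j\|_2\le a$. If $\varepsilon mra\le1/8$, then under standard Gaussian errors $\mathcal M$ has error at least $\gamma$ with probability greater than $1/3$ for some $(u,h)$.*

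*Proof.* Draw $v$ uniformly from $\{\pm1\}^m$ and let $y=\sum_jv_j\mu_j+e$. For each $h$, the dataset $(X_{hv},y)$ follows the model with $u$ uniform and parameter $\beta(u,h)$.

Given $y$, the $v_j$ are independent, because the supports are disjoint. Let $\pi_j=\Pr[v_j=1\mid y]$. By Bayes' rule, $\mathbb E|2\pi_j-1|$ equals the total variation distance between the Gaussians with means $\mu_j$ and $-\mu_j$. It is therefore at most $a$.

Given $y$, draw $v'$ from the same conditional law as $v$. Couple the two coordinate by coordinate so that $\Pr[v_j\ne-v_j'\mid y]=|2\pi_j-1|$. Then $(X_v,y)$ has the law for $h=1$, and $(X_{-v'},y)$ has the law for $h=-1$. Their expected distance is at most $mra$. By (6), the two output laws are within $1/4$.

If the error were below $\gamma$ with probability at least $2/3$ for every $(u,h)$, the probabilities of a positive output under these two laws would differ by at least $1/3$. This is a contradiction. ∎

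**Proof of Theorem 5.0.1(1).** Set
$$m=\min\Big\{d-2,\Big\lfloor\tfrac15(n/\varepsilon^2)^{1/3}\Big\rfloor\Big\},\quad q=\Big\lfloor\frac n{3m}\Big\rfloor,\quad r_0=\Big(\frac{\sqrt q}{4\varepsilon m}\Big)^{1/2},\quad r=\min\{q,\lfloor r_0\rfloor\},\quad\gamma=\frac rq .$$
We have $1\le m\le n/5$, so $mq\ge n/6$. Also $r_0^4\ge n/(96\varepsilon^2m^3)\ge1$, so $1\le r\le q$.

Let $c,\mathbf b,\mathbf g_1,\dots,\mathbf g_m$ be distinct standard basis vectors, and define
$$\beta(u,h)=h\Big(\gamma c-\mathbf b+\sum_ju_j\mathbf g_j\Big)\in\Theta .$$
The design $X_u$ has the following $m(2q+r)\le n$ rows, and all other rows are zero.

| Row | Copies | Mean response | Weight |
|---|---|---|---|
| $(c+\gamma\mathbf b)/2$ | $mq$ | $0$ | $2/(mq)$ |
| $(\mathbf b+u_j\mathbf g_j)/2$ | $r$ for each $j$ | $0$ | $-2/(mq)$ |
| $\gamma\mathbf g_j/2$ | $q$ for each $j$ | $hu_j\gamma/2$ | $2u_j/(mq)$ |

Give the zero rows weight zero. These weights satisfy $X_u^\top w=c$. They are constant on copies of a row, and the $m+2$ distinct nonzero rows are linearly independent. So $w$ lies in the column space of $X_u$ and is the minimum-norm solution. Since $\|w\|_\infty\le12/n$, the design is balanced.

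Lemma E.2.1 applies with $a=\gamma\sqrt q/2$, because $\varepsilon mra=\varepsilon mr^2/(2\sqrt q)\le1/8$.

It remains to bound $\gamma$. We have $\gamma\ge\min\{1,r_0/(2q)\}$. Using $q\le n/m$ and $m\ge\frac1{10}\min\{d,(n/\varepsilon^2)^{1/3}\}$,
$$\frac{r_0}{2q}=\frac1{4(\varepsilon m)^{1/2}q^{3/4}}\ge\frac{m^{1/4}}{4\varepsilon^{1/2}n^{3/4}}\ge\frac\Gamma8 .$$
Since $\Gamma\le1$, we conclude that $\gamma\ge\Gamma/8$. ∎

**Proof of Theorem 5.0.1(2).** Let $\ell=\lceil(2\varepsilon n)^{2/3}\rceil$ and $m=\lfloor n/(4\ell+2)\rfloor$. For $n\ge500$ we have $m\ge1$, and hence $m\ell\ge n/12$.

View each record as an edge between a worker and a firm. The design consists of $m$ disjoint cycles. Cycle $j$ has three parts.

- The first path uses workers $a_0,\dots,a_\ell$ and firms $f_1,\dots,f_\ell$. For $k\in[\ell]$, the record $(a_{k-1},f_k)$ is treated and $(a_k,f_k)$ is untreated.
- The second path uses workers $b_1,\dots,b_\ell$ and firms $g_0,\dots,g_\ell$. Its records $(b_k,g_{k-1})$ and $(b_k,g_k)$ are all untreated.
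- Two untreated records join the paths. They are $(a_0,g_0)$ and $(a_\ell,g_\ell)$ if $u_j=1$, and $(a_0,g_\ell)$ and $(a_\ell,g_0)$ if $u_j=-1$.

Each leftover record is untreated and has its own worker and firm, both with effect zero.

Unbiased weights sum to zero at every worker and firm. They therefore vanish on leftover records, and alternate in sign with constant magnitude around each cycle. The treated records of a cycle share a sign. The minimum-norm weights thus have magnitude $3/(m\ell)\le36/n$, so the design is balanced.

Set $\beta_1=h/\ell$ and $z_k=k/\ell-1/2$. In cycle $j$, give $a_k,f_k,b_k,g_k$ the effects $hz_k,\,-hz_k,\,hu_jz_k,\,-hu_jz_k$ respectively. Every record then has mean zero, except for the $\ell$ records $(b_k,g_{k-1})$, which have mean $hu_j/(3\ell)$.

Lemma E.2.1 applies with $r=2$ and $a=1/(3\sqrt\ell)$, because $\varepsilon mra\le\varepsilon n/(6\ell^{3/2})\le1/12$. It gives the lower bound $\gamma=1/\ell\ge(\varepsilon n)^{-2/3}/4$. ∎

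### E.3 The main result and the optimal ratio

**Proof of Theorem 1.2.1.** For part 1, apply Theorem 6.0.1 to the OLS weights. They have zero bias, $\sigma_w\le36/\sqrt n$ and $\rho_w\le36/(\varepsilon n)$, so $\mathcal E(w)\le36\Psi$.

For part 2, first take the balanced design with every $x_i=c$. Every $w$ has $b_X(w)\ge1/2$ or $\|w\|_1\ge1/2$, so
$$\omega(X)\ge\tfrac14\big(n^{-1/2}+(\varepsilon n)^{-1}\big).$$
Proposition 2.0.2 then gives the first two terms of $\Psi$. If $d\le2$ or $n<125$, these terms are already $\Omega(\Gamma)$. Otherwise Theorem 5.0.1(1) gives $\Gamma/8$, and the larger of the two bounds is $\Omega(\Psi)$. ∎

**Proof of Corollary 6.0.2.** For part 1, let $w$ attain $\omega(X)$. Then $\sigma_w,\rho_w\le\omega(X)$, so
$$\mathcal E(w)\le\big(1+\min\{d^{1/4},\varepsilon^{-1/3}\}\big)\,\omega(X).$$

For part 2, we have $2/\varepsilon^2\le n\le3/\varepsilon^2$. Every balanced design therefore has $\omega(X)\le72\varepsilon$, while $\Gamma=\Omega(\varepsilon\min\{d^{1/4},\varepsilon^{-1/3}\})$. Theorem 1.2.1(2) completes the proof. ∎
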